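# Beta Regression with Almost as Many Predictors as Observations: Linearization, Inference, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta regression is the standard model for continuous proportions. Its high-dimensional theory so far requires sparse coefficients and a known precision parameter, and it gives no guarantee for confidence intervals. We determine how many predictors the model can support when the design is arbitrary, the coefficients are dense, and the precision is unknown. If $n-p\to\infty$, however slowly, every linear combination of the coefficients can be estimated to within a polylogarithmic factor of the Cramér–Rao bound. If $p/n$ stays bounded away from one, the factor is a constant, and we obtain asymptotically exact confidence intervals. Neither condition on $n-p$ can be weakened. The proofs rest on two properties of the Beta family. First, an explicit transformation of the response, which depends on the precision, turns Beta regression into an exact linear model. Second, the precision can be recovered modulo integers at a nearly parametric rate, even if every observation has its own unknown mean.

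## 1 Introduction

Beta regression [9] relates the mean of a response in $(0,1)$ to $p$ predictors through the logit link. A precision parameter controls the variance. Ramezani and Slawski [21] gave the first high-dimensional analysis of this model. Because the negative log-likelihood is non-convex, their error bound concerns stationary points of the $\ell_1$-penalized objective that are already close to the target. It assumes sparsity and a known precision. They also propose debiased confidence intervals, without a proof of validity, and report that these undercover in their high-dimensional simulations. In most of those configurations, $p$ is a sizeable fraction of the sample size $n$ but is smaller than $n$.

In this paper, we ask how large $p$ can be before inference becomes impossible. We allow any design matrix of full column rank, dense coefficients, and an unknown precision. Maximum likelihood is not suitable here: it can be inconsistent when $p/n$ is an arbitrarily small constant (Proposition 1). The answer depends on the residual degrees of freedom $N=n-p$.

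| Regime | Attainable for every design | Impossible for some designs |
|---|---|---|
| $\liminf N/n>0$ | Error of Cramér–Rao order (Theorem 3) | |
| $N\to\infty$, $N/n\to0$ | The same, up to $(\log n)^C$ (Theorem 2) | Error of Cramér–Rao order (Theorem 4a) |
| $N$ bounded | | Consistency, although the Cramér–Rao bound tends to zero (Theorem 4b) |

The middle row is our main result. For example, $p=n-\lceil\log\log n\rceil$ is allowed, even though the estimates of the coefficients depend on the precision and almost no residuals are left from which to estimate it.

Two facts make this possible. There is a transformation $H_\phi$ for which $H_{\phi}(Y)$ is exactly unbiased for the linear predictor when $\phi$ is the true precision. Moreover, any mixture of Beta densities with precision $\phi$, written on the logit scale, equals $(1+e^t)^{-\phi}$ times an entire function. The fractional part of $\phi$ is therefore encoded in a branch point at $t=\mathrm{i}\pi$, and we show that it can be extracted stably from the pooled responses. The residuals are needed only to decide the integer part.

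*Related work.* Classical asymptotic normality for nonlinear M-estimators requires $p$ to grow much more slowly than $n$ [11]. For generalized linear models with $p$ proportional to $n$, corrected procedures are developed in [5, 22, 24]. These rely on Gaussian or similarly structured random designs. Arbitrary designs with many predictors are well understood in the linear model [3, 14], and our treatment of quadratic forms follows that literature and [12].

In nonlinear models, arbitrary designs include the incidental parameter problem [20]. Existing remedies exploit a panel structure, through bias corrections for long panels [8, 16] or through moment conditions free of the individual effects [2]. Post-selection inference for Beta regression is considered in [23], using an approximate linearization around the maximum likelihood estimator.

Our transformation is built on the classical Beta–Gamma algebra [18]. The underlying identity is a special case of the Cifarelli–Regazzini formula [6]. Randomized maps between statistical families are studied for other purposes in [7, 17]. Treating incidental parameters as a mixing distribution goes back to [13]. For Gaussian noise of unknown variance, that approach yields only logarithmic rates [19]. Our lower bounds use the known non-identifiability of Beta mixtures [1] and a zero-information argument in the spirit of [4]. To our knowledge, the exact linearization of Beta regression, Lemmas 1 and 2, and the thresholds above are new.

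*Outline.* The estimators are defined in §2. The results are stated in §3 and proved in the appendix. Open questions are collected in §4.

**Notation.** Table 1 lists recurring symbols. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change between occurrences. They depend only on the constants in the stated assumptions.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathbf X$ | $n\times p$ design with rows $X_i^\top$ | $\mu(z)$ | $e^z/(1+e^z)$ |
| $\beta^*,\phi^*$ | true coefficients and precision | $a,b$ | $\phi\mu(z)$, $\phi(1-\mu(z))$ |
| $z_i$ | $X_i^\top\beta^*$ | $P_{z,\phi}$ | $\mathsf{Beta}(a,b)$ |
| $M$ | $I_n-\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$ | $\Psi$ | digamma function |
| $N$ | $n-p=\operatorname{tr}M$ | $\kappa$ | $\pi^2/3$ |

*Table 1: Recurring notation.*

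## 2 Methodology

### 2.1 Approach

The design $\mathbf X$ is deterministic and includes the intercept, if there is one. It has rank $p$, except in Corollary 1. We observe independent responses
$$Y_i\sim P_{z_i,\phi^*},\qquad z_i=X_i^\top\beta^*,\qquad 1\le i\le n. \tag{1}$$
The target is $\theta^*=v^\top\beta^*$ for a given $v\neq0$. With $w=\mathbf X(\mathbf X^\top\mathbf X)^{-1}v$, we have $\theta^*=\sum_iw_iz_i$.

The Fisher information of $P_{z,\phi}$ about $z$ is $I(z,\phi)=x^2\{\Psi'(a)+\Psi'(b)\}$, where $x=ab/\phi$. Since $t^{-2}\le\Psi'(t)\le t^{-1}+t^{-2}$ and $1/a+1/b=1/x$,
$$1/2\le I(z,\phi)\le1+x\le 1+\phi/4. \tag{2}$$
For known $\phi^*$, the Cramér–Rao variance bound for $\theta^*$ thus lies between $\|w\|^2/(1+\phi^*/4)$ and $2\|w\|^2$. Accordingly, $\|w\|$ is our benchmark for the estimation error.

**Linearization.** Let $G\sim\mathsf{Gamma}(\phi,1)$ and let $E_1,E_2$ be standard exponential, all independent of each other and of the data. For $y\in(0,1)$, define
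$$Z_\phi(y)=\log\log\Big(1+\frac{E_2}{(1-y)G}\Big)-\log\log\Big(1+\frac{E_1}{yG}\Big). \tag{3}$$
Let $H_\phi(y)$ and $V_\phi(y)$ be the mean and variance of $Z_\phi(y)$. Both are deterministic functions, and
$$H_\phi(y)=\int_0^\infty\Big\{\big(y+(1-y)e^t\big)^{-\phi}-\big(1-y+ye^t\big)^{-\phi}\Big\}\frac{dt}{t}. \tag{4}$$
Write $\mathbf H_\phi=(H_\phi(Y_i))_{i=1}^n$ and $\mathbf Z_\phi=(Z_\phi(Y_i))_{i=1}^n$, with independent auxiliary variables for each $i$. Our estimators are least squares fits,
$$\widehat\beta(\phi)=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf H_\phi,\qquad v^\top\widehat\beta(\phi)=w^\top\mathbf H_\phi,$$
evaluated at an estimate of $\phi^*$. They are not randomized.

**Estimating the precision.** Theorem 1 shows that $\mathbf Z_{\phi^*}-\mathbf X\beta^*$ has i.i.d. logistic entries, whose variance is $\kappa$. This suggests the estimating function
$$Q(\phi)=\mathbf E\big[\|M\mathbf Z_\phi\|^2\mid Y\big]-N\kappa=\|M\mathbf H_\phi\|^2+\sum_{i}M_{ii}V_\phi(Y_i)-N\kappa. \tag{5}$$
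Fix a compact search interval $\Phi$. When $N$ is proportional to $n$, we take $\widehat\phi$ to be the largest zero of $Q$ in $\Phi$ and put $\widehat\theta=w^\top\mathbf H_{\widehat\phi}$.

For smaller $N$, we also use the empirical distribution function $F_n$ of the responses. For a probability measure $\nu$ on $\mathbb R$, let $F_{\nu,\phi}$ be the distribution function of $\int P_{z,\phi}\,\nu(dz)$. Define
$$d_n(\phi)=\inf_\nu\|F_n-F_{\nu,\phi}\|_\infty,\qquad \mathcal S=\Big\{\phi\in\Phi:\ d_n(\phi)\le2\sqrt{\tfrac{\log n}{n}},\ \ Q(\phi)\le N^{3/4}\Big\}. \tag{6}$$
We put $\widetilde\phi=\sup\mathcal S$ and $\widetilde\theta=w^\top\mathbf H_{\widetilde\phi}$. Whenever an estimator is undefined, it may be given any value.

**Confidence intervals.** To $\widetilde\theta$ we attach the smallest interval $\mathcal I_\alpha$ that contains all the points
$$w^\top\mathbf H_\phi\pm\|w\|\sqrt{\kappa/\alpha},\qquad\phi\in\mathcal S,\quad \phi\ge\widetilde\phi-1/2.$$

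For $\widehat\theta$ we construct a standard error. Let $V_i,m_{3i},m_{4i}$ be the conditional central moments of $Z_\phi(Y_i)$ of orders $2,3,4$, given $Y_i$. For $\gamma\in\mathbb R$, put $u=w-2\gamma M\mathbf H_\phi$. The conditional variance of $w^\top\mathbf Z_\phi-\gamma\|M\mathbf Z_\phi\|^2$ given the responses is
$$\mathcal V(\phi,\gamma)=\sum_iu_i^2V_i-2\gamma\sum_iu_iM_{ii}m_{3i}+\gamma^2\Big\{\sum_iM_{ii}^2(m_{4i}-V_i^2)+2\sum_{i\ne j}M_{ij}^2V_iV_j\Big\}. \tag{7}$$
At $\phi=\phi^*$, the unconditional variance is known from the logistic law. Subtracting (7) from it gives
$$s^2(\phi,\gamma)=\kappa\|w\|^2+\gamma^2\kappa^2\Big(2N+\frac65\sum_iM_{ii}^2\Big)-\mathcal V(\phi,\gamma). \tag{8}$$
We use $\widehat\sigma^2=s^2(\widehat\phi,\widehat\gamma)$ with $\widehat\gamma=w^\top\partial_\phi\mathbf H_{\widehat\phi}/Q'(\widehat\phi)$. This requires no estimates of the individual $z_i$, which in general cannot be estimated consistently.

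### 2.2 Computation

The estimator $\widehat\theta$ needs one factorization of $\mathbf X$, a one-dimensional root search, and low-dimensional integrals for the moments of (3). It has no penalty parameter and needs no initial value for $\beta$. The estimator $\widetilde\theta$ additionally uses $d_n(\phi)$, which is the value of a linear program over $\nu$ with $2n$ inequality constraints. Our analysis concerns the exact values of these quantities.

## 3 Analysis

We begin with the linearization, which holds for all parameter values.

**Theorem 1.** *Let $Y\sim P_{z,\phi}$ with $z\in\mathbb R$ and $\phi>0$. Then $Z_\phi(Y)-z$ has the standard logistic distribution. The error $\varepsilon=H_\phi(Y)-z$ satisfies*
$$\mathbf E\varepsilon=0,\qquad \operatorname{Var}\varepsilon\le\kappa,\qquad\mathbf Ee^{t\varepsilon}\le\frac{\pi t}{\sin\pi t}\quad(|t|<1).$$
*With $x=\phi\mu(z)(1-\mu(z))$, it also satisfies*
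$$1\le I(z,\phi)\operatorname{Var}\varepsilon\le\min\{6,(1+1/x)^2\}.$$

For known $\phi^*$, model (1) therefore yields the linear model $\mathbf H_{\phi^*}=\mathbf X\beta^*+\varepsilon$ with independent sub-exponential errors. In particular, the sparse problem of [21] can be solved by an ordinary lasso.

**Corollary 1.** *Let $p\ge2$ be arbitrary and let $\beta^*$ have support $S$ of size $s$. Suppose that the columns of $\mathbf X$ have norm at most $\sqrt n$, that $4\max_{i,j}X_{ij}^2\log p\le n$, and that $\|\mathbf Xu\|^2\ge c_Xn\|u\|^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$. With probability at least $1-2/p$, every minimizer $\widehat\beta$ of*
$$\frac1{2n}\|\mathbf H_{\phi^*}-\mathbf X\beta\|^2+8\sqrt{\frac{\log p}{n}}\,\|\beta\|_1$$
*satisfies $\|\widehat\beta-\beta^*\|_1\le96\,c_X^{-1}s\sqrt{\log(p)/n}$.*

We now turn to our main subject: dense coefficients and unknown precision.

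**Assumptions.**

- **(A1)** $\phi^*\in[\phi_-,\phi_+]$ for known constants $0<\phi_-<\phi_+$. We take $\Phi=[\phi_-/2,\,2\phi_+]$.
- **(A2)** For a constant $h>0$, which need not be known,
$$\frac1n\sum_i|z_i|\le h\qquad\text{and}\qquad\sum_iM_{ii}|z_i|\le hN.$$

Assumption (A2) is weaker than a bound on $\max_i|z_i|$. If $N$ is proportional to $n$, its second part follows from the first after enlarging $h$. Limits are taken along arbitrary sequences of $(p,\mathbf X,v,\beta^*,\phi^*)$ satisfying (A1) and (A2) with fixed $\phi_\pm$ and $h$. The results are therefore uniform over all such configurations.

The first lemma determines the sign of $\mathbf EQ(\phi)$ to the right of $\phi^*$. This is why both precision estimators select a largest value.

**Lemma 1.** *For all $\phi>0$ and $y\in(0,1)$:*

*(a) $\partial_\phi V_\phi(y)>0$.*

*(b) $\partial_yH_\phi(y)$ is positive and increasing in $\phi$.*

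*(c) $\partial_\phi H_\phi(y)=-\partial_\phi H_\phi(1-y)$, and this is positive for $y>1/2$.*

The second lemma shows that a Beta mixture determines its precision modulo integers, with an almost Lipschitz modulus.

**Lemma 2.** *There are constants $\epsilon_0,C>0$, depending only on $\Phi$ and $h$, with the following property. Let $\phi_1,\phi_2\in\Phi$, and let $\nu_1,\nu_2$ be probability measures on $\mathbb R$ with $\nu_1([-2h,2h])\ge1/2$. If $\|F_{\nu_1,\phi_1}-F_{\nu_2,\phi_2}\|_\infty\le\epsilon$ for some $0<\epsilon\le\epsilon_0$, then*
$$\operatorname{dist}(\phi_1-\phi_2,\mathbb Z)\le\epsilon\,\{\log(1/\epsilon)\}^C.$$

Together, the two lemmas give the main result.

**Theorem 2.** *Assume (A1), (A2) and $n-p\to\infty$. There is a constant $C$ such that, with probability tending to one,*
$$|\widetilde\phi-\phi^*|\le\frac{(\log n)^C}{\sqrt n}\qquad\text{and}\qquad|\widetilde\theta-\theta^*|\le\|w\|(\log n)^C.$$
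*For fixed $\alpha\in(0,1)$, the interval $\mathcal I_\alpha$ covers $\theta^*$ with probability at least $1-\alpha-o(1)$. Its length is at most $\|w\|(\log n)^C$ with probability tending to one.*

The error bounds do not depend on how fast $n-p$ grows. In the proportional regime, the logarithms disappear.

**Theorem 3.** *Assume (A1), (A2) and $n-p\ge c_0n$ for some $c_0>0$. Then*
$$\widehat\phi-\phi^*=O_P(n^{-1/2})\qquad\text{and}\qquad\widehat\theta-\theta^*=O_P(\|w\|).$$
*If also $\max_i|w_i|/\|w\|\to0$, then $\widehat\sigma=O_P(\|w\|)$ and $(\widehat\theta-\theta^*)/\widehat\sigma$ converges in distribution to $\mathsf N(0,1)$.*

The condition on $w$ is the usual one for asymptotic normality of least squares.

Both thresholds are sharp. Consider the design in which each of the first $m=p-1$ observations has its own coefficient, while the remaining $N+1$ observations share the last coefficient. Take $\theta^*=m^{-1}\sum_{j\le m}\beta_j^*$, so that $\|w\|=m^{-1/2}$. Define
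$$\mathcal R_n(r)=\inf_{\check\theta}\ \sup_{\|\beta^*\|_\infty\le h,\ \phi^*\in[\phi_-,\phi_+]}\mathbf P\big(|\check\theta-\theta^*|>r\big),$$
where the infimum is over all estimators. Every parameter in the supremum satisfies (A1) and (A2).

**Theorem 4.**

*(a) If $N/n\to0$, then $\liminf_n\mathcal R_n(t\|w\|)\ge1/2$ for every $t>0$.*

*(b) Suppose that $N$ is bounded, that $\phi_+\ge\phi_-+1$, and that $h$ exceeds a constant depending on $\phi_-$. Then $\liminf_n\mathcal R_n(r)>0$ for some $r>0$.*

By Theorem 1, both obstructions are caused entirely by the unknown precision. The condition $\phi_+\ge\phi_-+1$ in (b) is needed. On a shorter interval the fractional part determines $\phi^*$, and Step 1 in the proof of Theorem 2 already gives a consistent estimator, even for $p=n$.

Finally, we record why the likelihood had to be replaced.

**Proposition 1.** *Fix $k\ge1$ and a known precision $\phi$. Consider $p=n/k$ groups of $k$ observations, with one coefficient per group, and suppose that all coefficients equal $z$. For every $z$ outside a discrete set, the maximum likelihood estimator of the average coefficient is inconsistent.*

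## 4 Conclusion

Beta regression permits nearly optimal inference for every design as soon as $n-p$ diverges. It permits rate-optimal inference for every design exactly when $n-p$ is of order $n$. Neither statement requires sparsity or knowledge of the precision.

Three questions remain open. We have not determined the exact size of the loss when $1\ll n-p\ll n$; Theorems 2 and 4 show that it diverges and is at most polylogarithmic. Theorem 3 gives the optimal order of the variance, but we make no claim about the optimal constant. Finally, Theorem 1 applies to known observation-specific precisions, whereas Lemma 2 uses a common precision. A precision that depends on covariates in an unknown way would require a further idea.

## Appendix

Throughout, $f(t)=\log\log(1+e^t)$. With $r=\log(1+e^t)$ we have $f'(t)=(1-e^{-r})/r$. Hence $f'$ is strictly decreasing and takes values in $(0,1)$. The symbols $E,E'$ denote independent standard exponential variables. Both $E_1/G$ and $R=e^{E/\phi}-1$ have survival function $(1+t)^{-\phi}$, so
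$$H_\phi(y)=\mathbf E\big[f(\log R-\log(1-y))-f(\log R-\log y)\big]. \tag{9}$$
Differentiation gives
$$y(1-y)\,\partial_yH_\phi(y)=\mathbf E\big[y\,f'(\log R-\log(1-y))+(1-y)\,f'(\log R-\log y)\big]\in(0,1). \tag{10}$$

### Proof of Theorem 1 and Corollary 1

The variables $YG$ and $(1-Y)G$ are independent Gamma variables with shapes $a$ and $b$. Hence
$$\mathbf P\Big(\log\Big(1+\frac{E_1}{YG}\Big)>t\Big)=\mathbf Ee^{-(e^t-1)YG}=e^{-at}. \tag{11}$$
The two inner logarithms in $Z_\phi(Y)$ are therefore independent exponential variables with rates $b$ and $a$. It follows that $Z_\phi(Y)$ has the law of $\log(a/b)+\log(E/E')$. Here $\log(a/b)=z$, and $\log(E/E')$ is standard logistic.

For fixed $y$, the same calculation gives the two survival functions appearing in (4). Formula (4) then follows from the identity $\mathbf E\log(A/B)=\int_0^\infty\{\mathbf P(A>t)-\mathbf P(B>t)\}\,dt/t$.

Since $\varepsilon=\mathbf E[Z_\phi(Y)-z\mid Y]$, its mean is zero, and Jensen's inequality gives the bounds on its variance and moment generating function. The lower bound $I\operatorname{Var}\varepsilon\ge1$ is the Cramér–Rao inequality.

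By (10), $H_\phi$ is a 1-Lipschitz function of $\operatorname{logit}y$. Thus $\operatorname{Var}\varepsilon\le\Psi'(a)+\Psi'(b)=I/x^2$. Together with (2), this gives
$$I\operatorname{Var}\varepsilon\le\min\{\kappa(1+x),(1+1/x)^2\}.$$
The first expression is below $6$ for $x\le3/4$, and the second is below $6$ for $x\ge3/4$. This proves the theorem.

For the corollary, note that $\log(\pi t/\sin\pi t)$ is a power series in $t^2$ with positive coefficients. It is below $1/2$ at $t=1/2$, so it is at most $2t^2$ for $|t|\le1/2$. Chernoff's bound with parameter $\sqrt{\log(p)/n}$ and a union bound give $\|\mathbf X^\top\varepsilon\|_\infty/n\le4\sqrt{\log(p)/n}$ with probability at least $1-2/p$. Under the stated restricted eigenvalue condition, a lasso with penalty $\lambda\ge2\|\mathbf X^\top\varepsilon\|_\infty/n$ has $\ell_1$-error at most $12s\lambda/c_X$ [26, Theorem 7.13]. ∎

### Proof of Lemma 1

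The variable $R$ is decreasing in $\phi$, and $f'$ is decreasing. Part (b) therefore follows from (10). Differentiating (9) in $\phi$ gives
$$\partial_\phi H_\phi(y)=\mathbf E\Big[(\partial_\phi\log R)\big\{f'(\log R-\log(1-y))-f'(\log R-\log y)\big\}\Big].$$
This is antisymmetric about $y=1/2$, and both factors are negative for $y>1/2$. This proves (c). We prove (a) in three steps.

*Step 1: a formula for $V_\phi$.* Define
$$\tau_y(u)=\log\Big(1+\frac{e^u-1}{y}\Big),\qquad S_y=\phi\,\tau_y(E/\phi),\qquad q(t)=\mathbf E\log(1+t/E'),\qquad J(t)=\int_0^t\frac{q(r)}r\,dr.$$
We have $E<S_y\le E/y$ and $0\le q(t)\le\sqrt{\pi t}$. These bounds, together with (13) below, justify the differentiations under the expectation that follow.

The ratio $E/E'$ has survival function $1/(1+t)$. For $\mu\in(0,1)$, it follows that
$$\frac{d}{d\mu}\mathbf EJ(E/\mu)=-\frac1\mu\int_0^\infty\frac{dt}{(\mu+t)(1+t)}=\frac{\log\mu}{\mu(1-\mu)}.$$
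With $z=\operatorname{logit}\mu$, the derivative of $\mathbf E[J(E/\mu)+J(E/(1-\mu))]$ is thus $z\,dz/d\mu$. This expectation therefore equals $z^2/2$ plus a universal constant.

If $Y\sim P_{z,\phi}$, then (11) shows that $S_Y$ has the law of $E/\mu(z)$ and $S_{1-Y}$ has the law of $E/(1-\mu(z))$. Also, $\mathbf EZ_\phi(Y)^2=z^2+\kappa$. The exponential family $\{P_{z,\phi}:z\in\mathbb R\}$ is complete. By completeness and continuity in $y$,
$$V_\phi(y)+H_\phi(y)^2=2\,\mathbf E[J(S_y)+J(S_{1-y})]+c_*, \tag{12}$$
where $c_*$ depends on neither $y$ nor $\phi$.

*Step 2: differentiation.* Put $\rho_y(u)=1-u\tau_y'(u)/\tau_y(u)$, so that $\phi\,\partial_\phi\log S_y=\rho_y(E/\phi)$. Write $\tau_y(u)=u+d(u)$, where
$$d(u)=\log\{1+(1/y-1)(1-e^{-u})\}>0.$$
Then
$$\rho_y(u)=\frac{d(u)}{\tau_y(u)}\,k(u),\qquad k(u)=1-\frac{ud'(u)}{d(u)}. \tag{13}$$
The ratio $ud'(u)/d(u)$ is the product of $u/(e^u-1)$ and $(1-e^{-d(u)})/d(u)$. Both factors are decreasing and lie in $(0,1)$. Hence $k$ is increasing, and $0<\rho_y<k<1$.

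Let $\Lambda_y=\mathbf E\log(S_y/E)>0$ and $\bar\rho_y=\mathbf E\rho_y(E/\phi)>0$. By (9), $H_\phi(y)=\Lambda_{1-y}-\Lambda_y$. Differentiating (12) yields
$$\frac\phi2\,\partial_\phi V_\phi(y)=\Delta_y+\Delta_{1-y}+\Lambda_y\bar\rho_{1-y}+\Lambda_{1-y}\bar\rho_y,$$
where $\Delta_y=\mathbf E[\{q(S_y)-\Lambda_y\}\rho_y(E/\phi)]$. It suffices to show that $\Delta_y\ge0$.

*Step 3: symmetrization.* Drop the subscript $y$, and let $U=E/\phi$ and $U'=E'/\phi$. Then
$$\Delta=\mathbf E\Big[\rho(U)\log\frac{U'+\tau(U)}{\tau(U')}\Big].$$
Fix $0<u<u'$, and set $r=\tau(u)/\tau(u')$ and $\vartheta=d(u')/\tau(u')$. Both lie in $(0,1)$. By (13),
$$\rho(u')=\vartheta k(u')\ge\vartheta k(u)\ge\vartheta\rho(u).$$
By Bernoulli's inequality,
$$\frac{u'+\tau(u)}{\tau(u')}=1-\vartheta+r\ge1-\vartheta+\vartheta r\ge r^\vartheta.$$
Since also $\{u+\tau(u')\}/\tau(u)\ge1/r$, we obtain
$$\rho(u)\log\frac{u'+\tau(u)}{\tau(u')}+\rho(u')\log\frac{u+\tau(u')}{\tau(u)}\ge\{\rho(u')-\vartheta\rho(u)\}\log\frac1r\ge0.$$
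The variables $U$ and $U'$ are exchangeable, so $\Delta\ge0$. ∎

### Proof of Lemma 2

We form an entire function from the Wronskian of the two densities. We show that it is small on the real line, transfer this bound to a neighborhood of $\mathrm i\pi$, and apply the argument principle there. Put $L=\log(1/\epsilon)$. By the choice of $\epsilon_0$, we may assume that $L$ is large.

*Step 1: bounds on the real line.* On the logit scale, the $j$th mixture has density
$$p_j(t)=\frac{A_j(t)}{(1+e^t)^{\phi_j}},\qquad A_j(t)=\int\frac{\Gamma(\phi_j)\,e^{\phi_j\mu(z)t}}{\Gamma(\phi_j\mu(z))\,\Gamma(\phi_j(1-\mu(z)))}\,\nu_j(dz).$$
Since $1/\Gamma$ is bounded on $(0,\infty)$, each $A_j$ is entire and $|A_j(t)|\le C\max(1,e^{\operatorname{Re}t})^{\phi_j}$.

In the strip $|\operatorname{Im}t|\le1$, we have $|1+e^t|\ge\max(1,e^{\operatorname{Re}t})$, and so $|p_j|\le C$. Cauchy's estimate gives $|p_j^{(k)}|\le C\,k!$ on $\mathbb R$ for all $k$.

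Let $g$ be the difference of the two distribution functions on the logit scale. Then $\|g\|_\infty\le\epsilon$ and $g'=p_1-p_2$. The Landau–Kolmogorov inequality on $\mathbb R$ [15] states that
$$\|g^{(j)}\|_\infty\le\frac\pi2\,\|g\|_\infty^{1-j/k}\,\|g^{(k)}\|_\infty^{j/k},\qquad 0<j<k.$$
Taking $k=\lceil L\rceil$ gives
$$\|p_1-p_2\|_\infty\le C\epsilon L,\qquad\|p_1'-p_2'\|_\infty\le C\epsilon L^2. \tag{14}$$

Define the entire function
$$W(t)=(1+e^t)(A_1'A_2-A_1A_2')(t)-(\phi_1-\phi_2)\,e^tA_1(t)A_2(t).$$
For real $t$, it equals $(1+e^t)^{\phi_1+\phi_2+1}(p_1'p_2-p_1p_2')(t)$. The derivatives $A_j'$ satisfy the same growth bound as $A_j$. With $K=2\max\Phi+1$, we therefore have
$$|W(t)|\le Ce^{K|t|}\quad(t\in\mathbb C),\qquad|W(t)|\le C\epsilon L^2e^{K|t|}\quad(t\in\mathbb R). \tag{15}$$

*Step 2: moving off the real line.* On the half-disc $\{|t|\le L,\ \operatorname{Im}t\ge0\}$, write $\omega=-\mathrm it=re^{\mathrm i\alpha}$ with $|\alpha|\le\pi/2$. Put
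$$\ell(t)=\operatorname{Re}\{\omega\log(eL/\omega)\}=r\{\cos\alpha\,\log(eL/r)+\alpha\sin\alpha\}.$$
This function is harmonic in the interior and continuous up to the boundary. On the diameter it equals $\pi|t|/2$. On the arc it equals $L(\cos\alpha+\alpha\sin\alpha)$, which is at least $L$.

By (15) and $\epsilon=e^{-L}$, the inequality
$$\log|W(t)|\le\log(C\epsilon L^2)+(K+1)\,\ell(t)$$
holds on the whole boundary. Since $\log|W|$ is subharmonic (or identically $-\infty$), it also holds in the interior. For $|t|\le4$ we have $\ell(t)\le4\log L+C$. Consequently,
$$|W(t)|\le C\epsilon L^{4K+6}\qquad\text{whenever }|t-\mathrm i\pi|\le1/2. \tag{16}$$

*Step 3: the argument principle.* The assumption on $\nu_1$ gives $p_1(0)\ge c$. By (14), $p_2(0)\ge c/2$ if $\epsilon_0$ is small. Hence $A_1A_2$ belongs to a class
$$\mathcal F=\{A\text{ entire}:\ |A(t)|\le Ce^{K|t|}\text{ for all }t,\ \ |A(0)|\ge c\}.$$
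By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. The functional
$$A\mapsto\max_{1/4\le r\le1/2}\ \min_{|t-\mathrm i\pi|=r}|A(t)|$$
is continuous on $\mathcal F$. It is positive there because the zeros of each $A\in\mathcal F$ are isolated. Thus there is a circle $\mathcal C$ centered at $\mathrm i\pi$, with radius in $[1/4,1/2]$, on which $|A_1A_2|\ge c$. On this circle, also $|1+e^t|\ge c$.

Let $n_j$ be the number of zeros of $A_j$ inside $\mathcal C$. Then
$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{W\,dt}{(1+e^t)A_1A_2}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Big\{\frac{A_1'}{A_1}-\frac{A_2'}{A_2}-\frac{(\phi_1-\phi_2)e^t}{1+e^t}\Big\}dt=n_1-n_2-(\phi_1-\phi_2).$$
By (16), the left side has modulus at most $C\epsilon L^{4K+6}$. Enlarging the exponent absorbs the constant. ∎

### Proof of Theorem 2

*Step 1: the fractional part.* Let $\nu_n$ be the empirical distribution of $z_1,\dots,z_n$, so that $\mathbf EF_n=F_{\nu_n,\phi^*}$. Apply Hoeffding's inequality at the $j/n$-quantiles of this continuous distribution function, and use monotonicity between them. With probability at least $1-2/n$,
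$$\|F_n-F_{\nu_n,\phi^*}\|_\infty\le\sqrt{\log(n)/n}+1/n\le2\sqrt{\log(n)/n}.$$
On this event, $\phi^*$ satisfies the first condition in (6).

For any other $\phi$ satisfying that condition, there is a $\nu$ with $\|F_{\nu,\phi}-F_{\nu_n,\phi^*}\|_\infty\le5\sqrt{\log(n)/n}$. By (A2) and Markov's inequality, $\nu_n([-2h,2h])\ge1/2$. Lemma 2 therefore gives, for large $n$,
$$\operatorname{dist}(\phi-\phi^*,\mathbb Z)\le\delta_n:=n^{-1/2}(\log n)^C. \tag{17}$$
In particular, (17) holds for every $\phi\in\mathcal S$.

*Step 2: the true value belongs to $\mathcal S$.* Theorem 1 gives $\mathbf EQ(\phi^*)=0$ and $M\,\mathbf E\mathbf H_{\phi^*}=0$. By Lemmas A.1 and A.2, $\operatorname{Var}Q(\phi^*)\le CN$. Thus $\mathbf P(Q(\phi^*)>N^{3/4})\le CN^{-1/2}\to0$.

*Step 3: larger integer shifts are excluded.* Only boundedly many integers $k\ge1$ are relevant. Fix one, and put $\phi_k=\phi^*+k$. Let $e$ and $e'$ be the centered versions of $\mathbf H_{\phi_k}$ and $\partial_\phi\mathbf H_{\phi_k}$.

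Let $\Pi$ be the orthogonal projector onto the span of $M\,\mathbf E\mathbf H_{\phi_k}$ and $M\,\mathbf E\,\partial_\phi\mathbf H_{\phi_k}$. It is deterministic and has rank at most two. The matrix $M-\Pi$ is an orthogonal projector that annihilates both mean vectors. Taylor's formula and Lemma A.1 give, for all $\phi$ with $|\phi-\phi_k|\le\delta_n$,
$$\|M\mathbf H_\phi\|\ge\|(M-\Pi)\mathbf H_\phi\|\ge\|Me\|-\|\Pi e\|-\delta_n\|Me'\|-C\sqrt n\,\delta_n^2.$$
Here $\mathbf E\|\Pi e\|^2\le C$, $\mathbf E\|Me'\|^2\le CN$ and $\sqrt n\,\delta_n^2\to0$. The last three terms are therefore $o_P(\sqrt N)$, however slowly $N$ diverges.

By Lemma A.2,
$$\|Me\|^2=\sum_iM_{ii}\operatorname{Var}H_{\phi_k}(Y_i)+O_P(\sqrt N)=O_P(N).$$
By Lemma A.1, uniformly over $|\phi-\phi_k|\le\delta_n$,
$$\sum_iM_{ii}V_\phi(Y_i)=\sum_iM_{ii}\,\mathbf EV_{\phi_k}(Y_i)+O_P(\sqrt N)+O(N\delta_n).$$
Lemma A.3 now yields $\inf_{|\phi-\phi_k|\le\delta_n}Q(\phi)\ge cN-o_P(N)$. With probability tending to one, no such $\phi$ belongs to $\mathcal S$.

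*Combining the steps.* With probability tending to one, $\phi^*\in\mathcal S$, and every point of $\mathcal S$ lies within $\delta_n$ of $\phi^*-k$ for some integer $k\ge0$. On this event, $\phi^*\le\widetilde\phi\le\phi^*+\delta_n$. Moreover, the values of $\phi$ used in $\mathcal I_\alpha$ include $\phi^*$ and all lie within $\delta_n$ of it.

For $|\phi-\phi^*|\le\delta_n$, Lemma A.1 gives
$$|w^\top(\mathbf H_\phi-\mathbf H_{\phi^*})|\le C\|w\|\sqrt n\,\delta_n.$$
Finally, $w^\top\mathbf H_{\phi^*}$ has mean $\theta^*$ and variance at most $\kappa\|w\|^2$. All assertions follow from Chebyshev's inequality after enlarging $C$. ∎

### Proof of Theorem 3

By scaling, assume $\|w\|=1$. Put $\varepsilon=\mathbf H_{\phi^*}-\mathbf X\beta^*$ and $\overline Q=\mathbf EQ$.

*Step 1: the precision.* For $\phi\in\Phi$, Lemma A.1 gives
$$\|M\,\mathbf E\mathbf H_\phi\|\le C\sqrt n,\qquad \|M\mathbf H_\phi\|\le\|M\varepsilon\|+C\sqrt n.$$
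By Lemma A.2, $Q(\phi)$ and $Q'(\phi)$ have variance at most $Cn$. Differentiating (5) twice shows that $\sup_\Phi|Q''|=O_P(n)$. Furthermore,
$$\sup_\Phi|Q-\overline Q|\le|Q(\phi^*)|+\int_\Phi|Q'-\overline Q'|=O_P(\sqrt n). \tag{18}$$

By Lemma A.3, $\overline Q(\phi)\ge cn(\phi-\phi^*)$ for $\phi\ge\phi^*$. Since $\overline Q(\phi^*)=0$, the slope $D=\overline Q'(\phi^*)$ lies in $[cn,Cn]$. Uniformly in $\delta$,
$$Q(\phi^*+\delta)=Q(\phi^*)+\delta\{D+O_P(\sqrt n)\}+\delta^2O_P(n). \tag{19}$$

Let $K_n\to\infty$ with $K_n=o(\sqrt n)$. With probability tending to one, (19) shows that $Q$ changes sign between $\phi^*-K_n/\sqrt n$ and $\phi^*+K_n/\sqrt n$, while (18) shows that it has no zero farther to the right. Since $K_n$ may diverge arbitrarily slowly, $\widehat\phi-\phi^*=O_P(n^{-1/2})$. Substituting into (19) gives
$$\widehat\phi-\phi^*=-Q(\phi^*)/D+O_P(1/n).$$

*Step 2: expansion of $\widehat\theta$.* Let $\gamma=\mathbf E[w^\top\partial_\phi\mathbf H_{\phi^*}]/D$. By Lemma A.1, $|\gamma|\le C/\sqrt n$, the variance of $w^\top\partial_\phi\mathbf H_{\phi^*}$ is bounded, and $|w^\top\partial_\phi^2\mathbf H_\phi|\le C\sqrt n$. Taylor's formula gives $\widehat\gamma-\gamma=O_P(1/n)$ and
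$$\widehat\theta-\theta^*=T+o_P(1),\qquad T=w^\top\varepsilon-\gamma Q(\phi^*).$$
The variance $\sigma^2=\operatorname{Var}T$ is bounded, which proves the stated rate.

We next show that $\sigma\ge c$. Put $\xi_i=\varepsilon_i^2+V_{\phi^*}(Y_i)-\kappa$ and $U_i=w_i\varepsilon_i-\gamma M_{ii}\xi_i$. Both have mean zero, and
$$T=\sum_iU_i-\gamma\sum_{i\ne j}M_{ij}\varepsilon_i\varepsilon_j.$$
The two sums are uncorrelated.

The function $H_\phi$ is continuous, and it is unbounded because its mean takes every real value. The function $V_\phi$ is bounded. Hence no nontrivial linear combination of $\varepsilon_i$ and $\xi_i$ vanishes almost surely. By continuity and compactness, the least eigenvalue of their covariance matrix is at least $c$ when $|z_i|\le2h$. By (A2), these indices carry at least half of $\sum_iM_{ii}=N$. Thus
$$\sigma^2\ge c\gamma^2\sum_{|z_i|\le2h}M_{ii}^2\ge c\gamma^2\,\frac{N^2}{4n}\ge c\gamma^2n.$$
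On the other hand, Theorem 1 and (2) give $\operatorname{Var}(w^\top\varepsilon)\ge c$, so $\sigma\ge c-C|\gamma|\sqrt n$. These two bounds together imply $\sigma\ge c$.

*Step 3: asymptotic normality.* Let $B$ be the strictly lower triangular part of $-2\gamma M$. Its rows have norm at most $2|\gamma|$, and $\|B\|_F\le C$. Repeated halving of the index set writes $B$ as a sum of $\lceil\log_2n\rceil$ matrices. Each of them consists of submatrices of $-2\gamma M$ on disjoint sets of rows and columns. Hence $\|B\|\le2|\gamma|\lceil\log_2n\rceil\to0$.

The variable $T$ is the sum of the martingale differences $U_i+\varepsilon_i(B\varepsilon)_i$. Their fourth moments sum to at most $C\sum_i(w_i^4+\gamma^4)$, which tends to zero. Their conditional variances sum to
$$\sum_i\mathbf EU_i^2+2g^\top B\varepsilon+\varepsilon^\top B^\top\Sigma B\varepsilon,$$
where $g_i=\mathbf E[U_i\varepsilon_i]$, $\|g\|\le C$, and $\Sigma=\operatorname{diag}(\operatorname{Var}\varepsilon_i)$. This expression has mean $\sigma^2$. By Lemma A.2, its variance is at most $C\|B\|^2(\|g\|^2+\|B\|_F^2)\to0$. The martingale central limit theorem [10, Corollary 3.1] shows that $T/\sigma$ is asymptotically standard normal.

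*Step 4: the standard error.* The vector $\zeta=\mathbf Z_{\phi^*}-\mathbf X\beta^*$ has i.i.d. logistic entries, and
$$T=\mathbf E[T^\circ\mid Y],\qquad T^\circ=w^\top\zeta-\gamma(\zeta^\top M\zeta-N\kappa).$$
The logistic law is symmetric and has excess kurtosis $6/5$. The first two terms of (8) therefore add up to $\operatorname{Var}T^\circ$. By the law of total variance, $\mathbf E\,s^2(\phi^*,\gamma)=\sigma^2$.

We bound the variance of $\mathcal V=\mathcal V(\phi^*,\gamma)$ with the Efron–Stein inequality. Here $u=w-2\gamma M\varepsilon$. Replace $Y_j$ by an independent copy, and let $\eta_j$ be the resulting change in $\varepsilon_j$. Updating $u$ alone changes (7) by
$$-2\gamma\eta_j(Mt)_j+O(\gamma^2\eta_j^2),\qquad t_i=2u_iV_i-2\gamma M_{ii}m_{3i}.$$
Subsequently updating $V_j,m_{3j},m_{4j}$ changes it by $O(\widetilde u_j^2+\gamma^2)$, where the updated vector $\widetilde u$ has the same law as $u$. Therefore
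$$\operatorname{Var}\mathcal V\le C\Big\{\gamma^2\,\mathbf E\big[\|t\|^2\max_j\eta_j^2\big]+n\gamma^4+\sum_j\mathbf Eu_j^4\Big\}.$$
We have $\mathbf E\|t\|^4\le C$, $\mathbf E\max_j\eta_j^4\le Cn$ and $\mathbf Eu_j^4\le C(w_j^4+\gamma^4)$. By the Cauchy–Schwarz inequality, the right side tends to zero. Hence $s^2(\phi^*,\gamma)=\sigma^2+o_P(1)$.

Finally, replace $(\phi^*,\gamma)$ by $(\widehat\phi,\widehat\gamma)$. By Lemma A.1, this changes $u$ by $o_P(1)$ in Euclidean norm and changes the conditional moments by $o_P(1)$ uniformly in $i$. It also changes $\sqrt n\,\gamma$ by $o_P(1)$. Since $\|u\|=O_P(1)$ and $\|M\|_F^2\le n$, formulas (7) and (8) give $\widehat\sigma^2=\sigma^2+o_P(1)$. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 4

In both parts, we set the last coefficient to zero and draw the first $m$ coefficients independently from a prior. We write $\phi=\phi_-$.

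**Part (a).** *Step 1: a nearly undetectable perturbation.* Let $\nu$ be uniform on $[h/2,h]$. Let $z\sim\nu$ and $Y\mid z\sim P_{z,\phi}$. In this step and the next, expectations and $L^2$-norms refer to this joint law. Let $\psi(Y)$ be the conditional expectation, given $Y$, of the score for $\phi$.

The functions $\mathbf E[g(z)\mid Y]$ with $g$ bounded are dense among the square-integrable functions of $Y$. Indeed, if $r(Y)$ is orthogonal to all of them, then $\mathbf E[r(Y)\mid z]=0$ for almost every $z\in[h/2,h]$. Uniqueness of Laplace transforms then gives $r=0$.

For any $\eta>0$, we can therefore choose a bounded $g$ with
$$\big\|\psi(Y)+\mathbf E[g(z)\mid Y]\big\|_{L^2}\le\eta. \tag{20}$$
Since $\mathbf E\psi(Y)=0$, centering $g$ preserves (20). We may thus assume $\mathbf Eg(z)=0$.

For small $\delta>0$, consider the prior $(1+\delta g)\,d\nu$ together with the precision $\phi+\delta$. The joint law of $(z,Y)$ is differentiable in quadratic mean at $\delta=0$. This property passes to the marginal law of $Y$, whose score is the conditional expectation of the joint score [25, Lemma 25.34]. By (20), the squared Hellinger distance $\int(\sqrt{p_\delta}-\sqrt{p_0})^2$ between the marginals is at most $\delta^2\eta^2/4+o(\delta^2)$.

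Take $\delta=K/\sqrt m$ with $K$ fixed. Squared Hellinger distance is subadditive over products. The last $N+1$ observations contribute $O((N+1)K^2/m)=o(1)$. The total variation distance between the two laws of the whole sample is therefore at most $K\eta/2+o(1)$.

*Step 2: the target moves.* Put $\Delta=\mathbf E\,\partial_\phi H_\phi(Y)$. For $z>0$ and $y>1/2$, the density of $P_{z,\phi}$ is larger at $y$ than at $1-y$. Lemma 1(c) thus gives $\Delta>0$.

Differentiating the identity $\int H_\phi\,dP_{z,\phi}=z$ in $\phi$ gives $\mathbf E[\psi(Y)H_\phi(Y)]=-\Delta$. By (20), for small $\eta$,
$$\mathbf E[z\,g(z)]=\mathbf E\big[H_\phi(Y)\,\mathbf E[g(z)\mid Y]\big]\ge\Delta-\eta\|H_\phi(Y)\|_{L^2}\ge\Delta/2.$$
The two prior means of $\theta^*$ therefore differ by at least $K\Delta/(2\sqrt m)$. Under either prior, the standard deviation of $\theta^*$ is at most $h/\sqrt m$.

*Step 3: reduction to testing.* Given any estimator, test between the two priors by comparing it with the midpoint of the two prior means. The error probabilities of any test sum to at least one minus the total variation distance. For $K\Delta/4>t$, Chebyshev's inequality thus gives
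$$1-\frac{K\eta}2-o(1)\le2\,\mathcal R_n(t/\sqrt m)+\frac{2h^2}{(K\Delta/4-t)^2}.$$
Let $n\to\infty$, then $\eta\to0$, and finally $K\to\infty$.

**Part (b).** Let $a=\phi\mu(1)$ and $b=\phi-a$, so that $a>b$. Multiplying the $\mathsf{Beta}(a,b)$ density by $y+(1-y)$ shows that
$$\mathsf{Beta}(a,b)=\frac a\phi\,\mathsf{Beta}(a+1,b)+\frac b\phi\,\mathsf{Beta}(a,b+1).$$
Under the first hypothesis, the precision is $\phi$ and the first $m$ coefficients equal $1$. Under the second, the precision is $\phi+1$, and each of these coefficients equals $\log\{(a+1)/b\}$ with probability $a/\phi$ and $\log\{a/(b+1)\}$ otherwise. Both hypotheses are admissible when $h$ is large enough.

The first $m$ responses have the same law under both hypotheses. The remaining responses are bounded in number and have positive densities. The total variation distance between the two hypotheses is therefore bounded away from one.

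Under the first hypothesis, $\theta^*=1$. Under the second, $\theta^*$ converges in probability to
$$1+\frac{a\log(1+1/a)-b\log(1+1/b)}{\phi}.$$
This exceeds $1$, because $t\log(1+1/t)$ is strictly increasing. The testing argument of Step 3, with $r$ equal to one third of the gap, proves the claim. ∎

### Proof of Proposition 1

Within a group, the likelihood is that of a one-parameter exponential family. Its maximizer $\widehat z$ solves $e(\widehat z)=\overline T$, where $\overline T$ is the group mean of $\operatorname{logit}Y_i$ and $e(z)=\Psi(a)-\Psi(b)$.

The identity $\Psi(t)=\Psi(1+t)-1/t$ gives $e(z)=(2/\phi)\sinh z+O(1)$. Consequently, $|e^{-1}(t)|\le\log(C+\phi|t|)$, and $e^{-1}(t)=-\log(-\phi t)+o(1)$ as $t\to-\infty$.

As $z\to-\infty$, the variable $-\phi e^z\operatorname{logit}Y$ is bounded in $L^1$ and converges in law to a standard exponential. This follows from $\mathbf Ee^{t\operatorname{logit}Y}=\Gamma(a+t)\Gamma(b-t)/\{\Gamma(a)\Gamma(b)\}$. Hence $\widehat z-z$ converges in law to minus the logarithm of the mean of $k$ standard exponentials. Its negative part is uniformly integrable, since $\widehat z-z\ge-\log(Ce^z+\phi e^z|\overline T|)$. Fatou's lemma gives
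$$\liminf_{z\to-\infty}\mathbf E(\widehat z-z)\ge\log k-\Psi(k)>0.$$

The bias is a real-analytic function of $z$, as an expectation in an exponential family. It is not identically zero, so its zeros form a discrete set. The law of large numbers across groups completes the proof. ∎

### Auxiliary Results

In the following, $\mathcal K\subset(0,\infty)$ is a fixed compact interval containing $\Phi$.

**Lemma A.1** (Uniform bounds). *The following are bounded uniformly over $y\in(0,1)$ and $\phi\in\mathcal K$: the derivatives $\partial_\phi H_\phi(y)$ and $\partial_\phi^2H_\phi(y)$, the central moments of $Z_\phi(y)$ of orders $2,3,4$, and the first two $\phi$-derivatives of these moments. All of them are jointly continuous in $(y,\phi)$. Moreover, for each $k$, $\mathbf E|H_\phi(Y_i)-z_i|^k$ is bounded uniformly in $z_i\in\mathbb R$ and $\phi\in\mathcal K$.*

*Proof.* Let $Z^\circ(y)$ be the value of (3) at $E_1=E_2=G=1$. It does not depend on $\phi$. Since $f$ is 1-Lipschitz,
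$$|Z_\phi(y)-Z^\circ(y)|\le|\log E_1|+|\log E_2|+2|\log G|.$$
The moments of $Z_\phi(y)-Z^\circ(y)$ depend on $\phi$ only through the density of $G$. Differentiating this density $j\le2$ times in $\phi$ multiplies it by a factor of size at most $C(1+|\log G|)^j$. Dominated convergence gives the bounds and the continuity. The last claim follows from Theorem 1 and $|H_\phi-H_{\phi^*}|\le C$. ∎

**Lemma A.2** (Bilinear forms). *Let $(U_i,U_i')$, $1\le i\le n$, be independent pairs whose centered fourth moments are bounded by a constant. For every symmetric matrix $A$,*
$$\operatorname{Var}(U^\top AU')\le C\big(\|A\|_F^2+\|A\,\mathbf EU\|^2+\|A\,\mathbf EU'\|^2\big).$$

*Proof.* Expand around the means. The two linear terms contribute the last two summands. In the centered bilinear form, the diagonal terms are independent, and off-diagonal terms belonging to different unordered pairs of indices are uncorrelated. Its variance is thus at most $C\|A\|_F^2$. ∎

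**Lemma A.3** (Mean of the estimating function). *Put $D_i(\phi)=\operatorname{Var}H_\phi(Y_i)+\mathbf EV_\phi(Y_i)-\kappa$. Under (A1) and (A2), for all $\phi\in\mathcal K$ with $\phi\ge\phi^*$,*
$$\mathbf EQ(\phi)\ge\sum_iM_{ii}D_i(\phi)\ge cN(\phi-\phi^*).$$

*Proof.* By (5), $\mathbf EQ(\phi)=\|M\,\mathbf E\mathbf H_\phi\|^2+\sum_iM_{ii}D_i(\phi)$. This gives the first inequality.

By Theorem 1, $D_i(\phi^*)=0$. By Lemma 1(b), both $H_{\phi^*}$ and $H_\phi-H_{\phi^*}$ are nondecreasing in $y$. Their covariance is therefore nonnegative, so $\operatorname{Var}H_\phi(Y_i)\ge\operatorname{Var}H_{\phi^*}(Y_i)$. Together with Lemma 1(a), this gives
$$D_i(\phi)\ge\mathbf E[V_\phi(Y_i)-V_{\phi^*}(Y_i)]\ge0.$$

By Lemma 1(a) and continuity, $\partial_\phi V_\phi(y)\ge c$ for $\phi\in\mathcal K$ and $y\in[1/3,2/3]$. If $|z_i|\le2h$, then $\mathbf P(1/3\le Y_i\le2/3)\ge c$, and hence $D_i(\phi)\ge c(\phi-\phi^*)$. Finally, (A2) and Markov's inequality give $\sum_{|z_i|\le2h}M_{ii}\ge N/2$. ∎
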